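# Iterated Local $L_p$-norm Regression: How Fast Does the Estimated Exponent Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

In local $L_p$-norm regression, the exponent can be chosen by matching a Q–Q plot of the residuals to the generalized error family. Under uniform errors this choice has been observed to increase with the sample size. We find its exact growth, and the limit law of the resulting fit when the selection is repeated. With one covariate, the selected exponent is asymptotic to a constant times $n^{2/5}$, and the fit converges at rate $n^{-14/25}$. With $d\ge2$ covariates, every further pass improves the rate, and the rate exponents tend to the minimax value $2/(d+2)$. With one covariate they do not. With limiting probability one half the second pass selects $p=\infty$, and otherwise all later passes stall at $n^{-3/5}$. Selecting the exponent by likelihood removes this obstruction.

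## 1. Introduction

Consider independent observations from the model
$$y_i=m(x_i)+\varepsilon_i,\qquad x_i\in[0,1]^d,\quad i=1,\dots,n.$$
Local least squares estimates a twice differentiable $m$ at rate $n^{-2/(d+4)}$, which is optimal for Gaussian errors (Stone, 1980). Tazik, Stafford and Braun (2025) replace the squared residuals by $p$-th powers. They choose $p$ by their *$Q$ method*, which regresses the sorted least squares residuals on quantiles of the generalized error distribution (GED). Their limit theory holds $p$ fixed, so it changes only the variance constant. In their simulations with uniform errors, however, the selected exponent increases with $n$.

We ask how fast it increases, what rate results, and what happens when the residuals of the improved fit are used to select $p$ again. The natural benchmark is $n^{-2/(d+2)}$, the optimal rate when the error density has a jump (Hall and Van Keilegom, 2009). No estimator beats it uniformly under uniform errors, since a bump of height $\delta$ and width $\delta^{1/2}$ changes the law of the sample by $O(n\delta^{1+d/2})$ in total variation.

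The answer comes from a feedback effect. A fit with error $\delta$ blurs the edges of the residual distribution over a distance $\delta$, while the edges of a GED have width $1/p$. The $Q$ method matches the two, so $\hat p\asymp1/\delta$. The next fit then behaves as though it had $n\hat p$ observations. This continues until $\delta$ falls below $n^{-1/2}$, the sampling error in the slope of the Q–Q line, which can happen only when $d=1$.

Choosing $p$ from the shape of the residuals has a long history (Money et al., 1982; Mineo, 2003). The existing rate theory concerns selectors based on estimated risk, in location and linear models (Lai and Lee, 2008; Kao, Xu and Zhang, 2024; Compton and Schramm, 2026). Compton and Schramm point out that slightly smoothed uniform errors call for an exponent strictly between $2$ and $\infty$. In our problem the smoothing is produced by the previous fit. Young, Shah and Samworth (2026) adapt local polynomials to the error law, with gains in the constant.

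The $Q$ method is a probability plot correlation estimator (Filliben, 1975), and also a minimum Wasserstein estimator. The regular theory of such estimators (Bernton et al., 2019) does not cover the singular endpoint $p=\infty$. Classical expansions for residual distribution functions (Akritas and Van Keilegom, 2001) need a smooth error density, and so exclude the edge effect studied here. An atom of mass one half is familiar in boundary problems (Chernoff, 1954). To our knowledge, neither the growth of an exponent fitted to residuals nor the effect of iterating has been determined before.

Section 2 defines the procedure. Section 3 treats a single fit with data-dependent tuning, and Section 4 analyses the $Q$ method. The main theorems are in Section 5. Sections 6 and 7 give examples and open questions.

## 2. Iterated Local $L_p$-norm Regression

The local linear $L_p$-norm estimate at $x$ is the value of $\beta_0$ at the minimum of
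$$\sum_{i=1}^n|y_i-\beta_0-\beta_1^T(x_i-x)|^p\,K\{(x_i-x)/h\}.$$
Write $t=1/p\in[0,1]$. For $|u|<1$, let $q_t(u)$ be the quantile at level $(1+u)/2$ of the GED density $\frac12\exp\{-|\Gamma(1+t)z|^{1/t}\}$, and put $q_0(u)=u$. Let $u_i=(2i-1)/n-1$. Given sorted residuals $e_{(1)}\le\dots\le e_{(n)}$, the $Q$ method returns $\hat p=1/\hat t$, where $\hat t\in[0,1]$ minimizes
$$\min_\beta\sum_{i=1}^n\{e_{(i)}-\beta q_t(u_i)\}^2 .$$
Tazik et al. search over $p\le20$. We remove this cap, since it prevents any change of rate. Their GED bandwidth rule, written for dimension $d$, is
$$h_p^{d+4}=V(p)\,h_2^{d+4},\qquad V(p)=\frac{\Gamma(1/p)^2\,\Gamma(2-1/p)}{\Gamma(1-1/p)^2\,\Gamma(3/p)\,(p-1)^2}\sim\frac3p\quad(p\to\infty).\tag{1}$$

The procedure is as follows.

1. Pass $0$ computes the local least squares fit $\hat m_0$ with bandwidth $h_2$.
2. Pass $k\ge1$ selects $\hat p_k$ from the residuals $e_i=y_i-\hat m_{k-1}(x_i)$.
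3. It then computes $\hat m_k$ with exponent $\hat p_k$ and bandwidth (1). If $\hat p_k=\infty$, rule (1) gives bandwidth zero and the procedure halts.

The estimator of Tazik et al. corresponds to $\hat m_1$.

## 3. Theoretical Properties

We make the following assumptions, except in Theorem 4.3.

- **A.1** $m$ has two continuous derivatives on $[0,1]^d$.
- **A.2** The errors are independent, uniform on $[-1,1]$, and independent of the design.
- **A.3** The $x_i$ are independent, with a continuous positive density $f$ on $[0,1]^d$.
- **A.4** $K$ is a spherically symmetric, compactly supported $C^2$ density with $K(0)>0$.
- **A.5** $n^{1/(d+4)}h_2\to\lambda_0\in(0,\infty)$ in probability.

The range in A.2 is only a normalization, since the selection of $p$ is scale invariant. With $\mu_2(K)=\int z_1^2K$, $R(K)=\int K^2$ and $\nabla^2$ the Laplacian, put
$$\rho=\frac2{d+4},\qquad B(x)=\tfrac12\lambda_0^2\mu_2(K)\nabla^2m(x),\qquad v(x)=\frac{R(K)}{3\lambda_0^df(x)},$$
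$$Z_n=\frac{3\sqrt5}{2\sqrt n}\sum_{i=1}^n\Big(\frac13-\varepsilon_i^2\Big).$$
The variable $Z_n$ is asymptotically standard normal.

In this section, fix $0\le\alpha<2/(d+2)$ and set
$$\delta=n^{-\rho(1+\alpha)},\qquad\omega=\rho(1+\alpha)-\alpha>0,\qquad\eta=\omega/(2d).$$
Let $\hat m$ have exponent $\hat c\,n^\alpha$ and bandwidth $\hat\lambda\,\delta^{1/2}$. Here $\hat c$ and $\hat\lambda$ may depend on the data in any way, provided that their logarithms are $O_P(1)$. If $\alpha=0$ we require $\hat c=2$. Write $\Delta=\hat m-m$ and $W_n=\Delta(X)/\delta$, where $X\sim f$ is a new design point. Let $E_*$ denote expectation given the data.

**Lemma 3.1.**

(i) $\sup|\Delta|=O_P(\delta\sqrt{\log n})$. Also $|\Delta(x)-\Delta(x')|=O_P(\delta n^{-\eta/2})$ uniformly over $|x-x'|\le\delta^{1/2}n^{-\eta}$.

(ii) $E_*e^{C|W_n|}=O_P(1)$ for every $C$.

(iii) At each interior point,
$$\Delta(x)/\delta=(\hat\lambda/\lambda_0)^2B(x)+T_n(x;\hat c,\hat\lambda)+o_P(1).$$
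On compact sets of $(c,\lambda)$, the process $T_n(x;c,\lambda)$ converges weakly to a continuous centred Gaussian process. Its variance is $(\lambda_0/\lambda)^dv(x)$ if $\alpha=0$, and $3/(2c)$ times this if $\alpha>0$. The convergence is joint for $Z_n$ and finitely many distinct $x$, and the limits are independent.

(iv) If $\hat c$ and $\hat\lambda$ converge in probability to constants, the conditional law of $W_n$ converges weakly, in probability, to the mixture over $x\sim f$ of the normal limits in (iii).

*Proof.* It suffices to work uniformly over $(c,\lambda)$ in a compact rectangle $\mathcal R\subset(0,\infty)^2$, with $c=2$ fixed if $\alpha=0$. Put $p=cn^\alpha$, $h=\lambda\delta^{1/2}$ and $N=nh^d$. Then
$$Np\delta^2\asymp1,\qquad 1/(N\delta)\asymp p\delta\asymp n^{-\omega}.\tag{2}$$
Let $\psi(y)=|y|^{p-1}\operatorname{sign}(y)$, $K_i=K\{(x_i-x)/h\}$ and $\mathbf z_i=(1,(x_i-x)^T/h)^T$. Let $\xi_i=m(x_i)-m(x)-\nabla m(x)^T(x_i-x)$, which is $O(\delta)$ in the kernel window. Under A.2,
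$$E\psi(\varepsilon)=0,\qquad E\psi(\varepsilon)^2=1/(2p-1),\qquad E\psi'(\varepsilon)=1.$$

We use the following consequence of Bernstein's inequality. Suppose terms $Y_i$ vanish outside the window, are bounded by $b$, and satisfy $E(Y_i^2\mid x_i)\le\sigma^2$. Suppose they are Lipschitz in $(x,c,\lambda)$ with a constant polynomial in $n$. A union bound over a polynomial grid gives, uniformly in these parameters,
$$N^{-1}\sum(Y_i-EY_i)=O_P\big(\sigma\sqrt{\log n/N}+b\log n/N\big).\tag{3}$$
In particular, the eigenvalues of $M=N^{-1}\sum K_i\mathbf z_i\mathbf z_i^T$ are uniformly bounded above and below with probability tending to one. This includes boundary points, where the window still contains an orthant of a ball. By (2) and (3),
$$\tilde\theta:=M^{-1}N^{-1}\sum K_i\mathbf z_i\{\psi(\varepsilon_i)+\xi_i\}=O_P(\delta\sqrt{\log n}).$$

Let $\hat\theta$ be the error of the fit in estimating $(m(x),h\nabla m(x))$. If $\alpha=0$, then $\hat\theta=\tilde\theta$. Otherwise, for $|y|\le1/p$,
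$$|\psi(\varepsilon+y)-\psi(\varepsilon)-y\psi'(\varepsilon)|\le py^2\chi(\varepsilon),\qquad\chi(\varepsilon)=p(|\varepsilon|+1/p)^{p-3}.$$
Both $\psi'(\varepsilon)$ and $\chi(\varepsilon)$ are $O(p)$, have bounded means, and have second moments $O(p)$. Since $\sqrt{p/N}\asymp p\delta$, (3) gives, uniformly for $|\theta|\le\delta\log n$,
$$N^{-1}\sum K_i\mathbf z_i\psi(\varepsilon_i+\xi_i-\mathbf z_i^T\theta)=M(\tilde\theta-\theta)+O_P(p\delta^2\log^2n).$$
The left side is a negative multiple of the gradient of the convex objective. With probability tending to one, it points inwards on the sphere of radius $p\delta^2\log^3n$ about $\tilde\theta$. This standard convexity argument (Hjort and Pollard, 1993) yields
$$\hat\theta=\tilde\theta+O_P(\delta n^{-\omega/2})\quad\text{uniformly.}\tag{4}$$
Applying $h\nabla_x$ to the sums that define $\tilde\theta$ produces sums of the same orders. Hence $\nabla_x\tilde\theta=O_P(\delta\sqrt{\log n}/h)$ uniformly, and (i) follows.

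Now put $U=(N\delta)^{-1}\sum K_i\mathbf z_i\psi(\varepsilon_i)$. Each of $U$, $\partial_cU$, $\partial_\lambda U$ and $\partial_c\partial_\lambda U$ is a sum of independent centred terms of size $O(p\delta)$, with bounded total variance. For the derivatives in $c$, this holds because $p\psi(\varepsilon)\log|\varepsilon|$ is bounded and has second moment $O(1/p)$. All four sums therefore have bounded exponential moments of every order, uniformly in $(x,c,\lambda)$.

By the fundamental theorem of calculus, their $L^1(\mathcal R)$ norms control $\sup_{\mathcal R}|U|$, and their $L^2(\mathcal R)$ norms control the Hölder-$\frac12$ norm of $U$. Jensen's inequality then bounds $E\exp(C\sup_{\mathcal R}|U|)$ uniformly in $x$. With probability tending to one, $|\Delta|/\delta\le C(1+\sup_{\mathcal R}|U|)$ for all $x$, so Fubini's theorem gives (ii). The Hölder bound makes $U$ tight as a process on $\mathcal R$.

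At an interior point, $M\to f(x)\operatorname{diag}(1,\mu_2(K),\dots,\mu_2(K))$. A Taylor expansion of $\xi_i$ and (4) give the representation in (iii), with $T_n$ equal to the first coordinate of $U/f(x)$. The covariances converge, because the scores for exponents $p$ and $p'$ have covariance $1/(p+p'-1)$. Lindeberg's theorem gives the Gaussian limit. Distinct points eventually have disjoint windows. Moreover, $U$ is odd in the errors and $Z_n$ is even. The limits are therefore uncorrelated, and so independent.

For (iv), let $\phi$ be bounded and continuous. By (iii) at one and at two points, and dominated convergence, the mean of $E_*\phi(W_n)$ tends to the claimed limit and its variance tends to zero. ∎

For $\alpha>0$, rule (1) gives $\hat\lambda=\lambda_0(3/\hat c)^{\rho/2}+o_P(1)$. The normal law in (iii) corresponding to a given $c$ is then that of
$$(3/c)^\rho\,Y(x),\qquad Y(x)\sim N\{B(x),v(x)/2\}.\tag{5}$$

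Let $F$ be the distribution function of the errors. Let $F_n$ and $\hat F$ be the empirical distribution functions of the errors and of the residuals $e_i=\varepsilon_i-\Delta(x_i)$. Put $H(y)=E_*F(y+\delta W_n)$.

**Lemma 3.2.** For some $\eta'>0$, $\ \sup_y|\hat F-H-(F_n-F)|=O_P(\delta n^{-\eta'})$.

*Proof.* Divide $[0,1]^d$ into $n'\asymp\delta^{-d/2}n^{d\eta}$ congruent cubes $C_j$ of diameter at most $\delta^{1/2}n^{-\eta}$. By (2), $n'/(n\delta)=O(n^{-\omega/2})$. By Lemma 3.1(i), with probability tending to one, $\Delta$ is bracketed on each $C_j$ by two random constants. They differ by at most $\delta n^{-\eta/3}$ and have modulus at most $\delta\log n$.

Substitute either bracket for $\Delta$ in $\hat F(y)-F_n(y)$. The result is a signed sum over $j$ of empirical probabilities of sets $C_j\times\mathcal I_j$, where each $\mathcal I_j$ is an interval of length at most $\delta\log n$. Apply Bernstein's inequality after rounding endpoints to multiples of $1/n$. Uniformly over all such sets, the empirical and true probabilities differ by $O_P[\{\delta/(nn')\}^{1/2}\log n+n^{-1}\log n]$. The sum of these errors over $j$ is $O_P(\delta n^{-\omega/4}\log n)$. The signed sum of the true probabilities is within $\delta n^{-\eta/3}$ of $H(y)-F(y)$. ∎

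## 4. Estimating $p$

We first describe the edge of the GED. For $t>0$, put $g_t(u)=q_t(u)-u$ and $a_t(s)=g_t(1-ts)/t$, where $0<s\le1/t$. Substituting $w=\{\Gamma(1+t)q_t\}^{1/t}$ in the distribution function gives the parametrization
$$s=\frac1{\Gamma(1+t)}\int_w^\infty y^{t-1}e^{-y}\,dy,\qquad a_t(s)=\frac1{\Gamma(1+t)}\int_0^wy^{t-1}(1-e^{-y})\,dy.\tag{6}$$
Let $a$ be the function on $(0,\infty)$ defined by (6) at $t=0$, and let $I=\int a^2$. Appendix A shows that $I=5\zeta(3)/12$.

**Lemma 4.1.** We have $a_t\to a$ locally uniformly as $t\to0$, and $\int a=\pi^2/12$. For all $t\le1$,
$$0\le a_t(s)\le\bar a(s):=2\max\{e^{1-s/2},\log(2/s)\},\qquad-a_t'\ge a_t/2.$$

*Proof.* Convergence follows from (6) and monotonicity. Termwise integration in $w$ gives $\int a=\sum_{j\ge1}(-1)^{j+1}j^{-2}=\pi^2/12$. Since $\Gamma(1+t)\ge\frac12$, we have $a_t\le2w$. Also $s/2\le1+\log(1/w)$ when $w\le1$, and $s/2\le e^{-w}$ when $w\ge1$. This gives the bound $\bar a$. Finally, $-a_t'=e^w-1\ge w\ge a_t/2$. ∎

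For functions on the grid $\{u_i\}$, write $\langle\phi,\chi\rangle=n^{-1}\sum\phi(u_i)\chi(u_i)$. We extend grid functions to step functions by rounding to the nearest grid point. For odd functions the inner product is then $\int_0^1\phi\chi$. Rounding reduces $1-u$ by at most a factor of two, so the step version of $g_t$ satisfies
$$0\le g_t(u)\le t\,\bar a\{(1-u)/(2t)\},\qquad0<u<1.\tag{7}$$

Because $q_t$ is odd, the $Q$ method depends only on $\tilde e(u_i)=(e_{(i)}-e_{(n+1-i)})/2$. Define
$$\beta=\langle\tilde e,u\rangle/\|u\|^2,\qquad D=\tilde e/\beta-u.$$
Here $\beta>0$ unless all residuals coincide, and $\langle D,u\rangle=0$. The $Q$ method minimizes $\Lambda(t)=\|u\|^2-\langle u+D,q_t\rangle^2/\|q_t\|^2$. We have $\Lambda(0)=0$ and
$$\|q_t\|^2\Lambda(t)=\|u\|^2\|g_t\|^2-\langle u,g_t\rangle^2-\{\langle u,q_t\rangle+\langle u+D,q_t\rangle\}\langle D,g_t\rangle.\tag{8}$$
The factor in braces is positive. By the Cauchy–Schwarz inequality, $\langle D,g_t\rangle<0$ therefore implies $\Lambda(t)>0$.

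**Lemma 4.2.** Consider nonrandom residuals.

(i) Let $r\to0$ and $nr\to\infty$, and put $A_n(s)=D(1-rs)/r$ for $0<s<1/r$. Suppose that $|A_n(s)|\le C(1+s^{-1/3})$, and that $A_n$ converges pointwise to a nonincreasing function $A$. Then $\hat t/r\to\tau[A]$, the unique minimizer over $\tau\ge0$ of
$$J(\tau)=I\tau^3-2\tau\int_0^\infty A(s)\,a(s/\tau)\,ds,\qquad J(0)=0.$$
If $A>0$, then $\tau[A]>0$. If $A$ is a constant $z$, then $\tau[A]=\pi^2z_+/(9I)$.

(ii) Let $2/n\le r\le1$ and $z>0$. Suppose that $D\le-z\max|D|<0$ at all grid points in $[1-r,1)$. Then $\Lambda(t)>0$ for $0<t<r/\{4\log(1+1/z)\}$.

*Proof.* (i) By (7),
$$\|g_t\|^2=O(t^3),\qquad\langle u,g_t\rangle=O(t^2),\qquad|\langle D,g_t\rangle|=O\big(rt^2\{1+(r/t)^{1/3}\}\big).$$
Take any sequence $t=t_n$. Formula (8), Lemma 4.1 and dominated convergence give three cases.

- If $t$ has a positive limit, so does $\Lambda(t)$, because the limiting $q_t$ is not linear.
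- If $t\to0$ and $t/r\to\infty$, then $\Lambda(t)/t^3\to I>0$.
- If $t/r\to\tau\in[0,\infty)$, then $\Lambda(t)/r^3\to J(\tau)$.

In the last two cases we used that $\|u\|^2$ and $\|q_t\|^2$ tend to $1/3$, and that the factor in braces tends to $2/3$. Since $\Lambda(\hat t)\le\min\{0,\Lambda(\tau r)\}$ for each fixed $\tau$, every limit point of $\hat t/r$ is finite and minimizes $J$.

For uniqueness, put $a^*(s)=a(s)-sa'(s)>0$. Then $\tau a(s/\tau)=\int_0^\tau a^*(s/\sigma)\,d\sigma$, and so
$$J(\tau)=\int_0^\tau\sigma\Big\{3I\sigma-2\int_0^\infty A(\sigma s)\,a^*(s)\,ds\Big\}\,d\sigma.\tag{9}$$
The expression in braces increases strictly to infinity, so the minimizer is unique. If $A>0$, that expression is negative for small $\sigma$. If $A\equiv z$, then $J(\tau)=I\tau^3-\pi^2z\tau^2/6$.

(ii) Starting from the largest, divide the positive grid points into blocks of $\lfloor nr/2\rfloor\ge nr/4$ points. The first block lies in $[1-r,1)$. Since $-a_t'\ge a_t/2$, the sum of $g_t$ over any later block is at most $e^{-r/(4t)}$ times its sum over the preceding block. All later blocks together therefore carry at most $1/(e^{r/(4t)}-1)<z$ times the sum over the first. Hence $\langle D,g_t\rangle<0$. ∎

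We apply Lemma 4.2 to random residuals in the usual way: restrict to events on which the $O_P(1)$ bounds hold, and pass to almost surely convergent subsequences.

The next result shows that the uniform law is the critical case for the $Q$ method.

**Theorem 4.3.** Let the errors be independent, with a common symmetric, nondegenerate, nonuniform law of finite variance. Suppose that $n^{-1}\sum(e_i-\varepsilon_i)^2\to0$ in probability.

(i) If the law is unimodal or has unbounded support, then $\hat p=O_P(1)$.

(ii) Suppose the law has a density on $[-b,b]$ that is nondecreasing in $|z|$, and $\max|e_i-\varepsilon_i|\to0$ in probability. Then $P(\hat p=\infty)\to1$.

*Proof.* Let $Q(u)$ be the error quantile at level $(1+u)/2$. Sorting is a contraction, so $\tilde e\to Q$ in $L^2(0,1)$, in probability. By (7) and continuity, the step versions of $q_t$ converge in $L^2$ uniformly in $t$. Thus $\Lambda$ converges uniformly to a continuous function $\Lambda_\infty$. This limit satisfies (8) with $D_\infty=Q/(3\int uQ)-u$.

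(i) We have $D_\infty(1-)>0$. This is clear if $Q$ is unbounded. Otherwise $Q$ is convex and nonlinear with $Q(0+)=0$, so $3\int uQ<Q(1-)$. Since $D_\infty\ge-1$, Fatou's lemma gives $\liminf_{t\to0}t^{-2}\langle D_\infty,g_t\rangle>0$. As $\|g_t\|^2=O(t^3)$, it follows that $\Lambda_\infty(t)<0$ for small $t>0$. Hence $\hat t$ stays away from zero.

(ii) Here $Q$ is concave, so $D_\infty(u)/u$ is nonincreasing and nonconstant. Since $q_t$ is convex on $[0,1)$, the ratio $g_t(u)/u$ is nondecreasing. Chebyshev's association inequality for the measure $u^2du$ gives $\langle D_\infty,g_t\rangle\le0$. Hence $\Lambda_\infty(t)>0$ for all $t>0$, and $\hat t\to0$ in probability. Moreover $D_\infty(1-)<0$, $\max|D|=O_P(1)$, and $D\to D_\infty$ uniformly near $1$. Lemma 4.2(ii), with a small fixed $r$, forces $\hat t=0$. ∎

## 5. Rates of the Iterated Procedure

### 5.1 The $Q$ method

For a random variable $W$ and $s>0$, let $\phi_W(s)$ solve $E(W-\phi)_+=s$. Define
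$$A_W(s)=s+\tfrac12\{\phi_W(s)+\phi_{-W}(s)\}.$$
Since $s+\phi_W(s)=E\max\{W,\phi_W(s)\}$, the function $A_W$ is nonincreasing. It is positive if $W$ is unbounded below. Using $E(W-y)_+\le EW^4/y^3$ for $y>0$, we also have
$$0\le A_W(s)\le E|W|+(EW^4/s)^{1/3},\qquad A_W(s)=0\ \text{ if }|W|\le s/2\text{ a.s.}\tag{10}$$
Put $\tau(W)=\tau[A_W]$. When positive, it is the root of the expression in braces in (9). It satisfies $\tau(cW)=c\,\tau(W)$ for $c>0$.

Let $X\sim f$ and $Z\sim N(0,1)$ be independent, and set
$$W_0=B(X)+v(X)^{1/2}Z,\qquad W_*=B(X)+\{v(X)/2\}^{1/2}Z.$$
Define
$$\alpha_k=\frac2{d+2}\,(1-\rho^{k+1}),\qquad c_1=\frac1{\tau(W_0)},\qquad c_{k+1}=\frac{(c_k/3)^\rho}{\tau(W_*)}.$$
Thus $\alpha_0=\rho$ and $\alpha_k=\rho(1+\alpha_{k-1})$.

**Theorem 5.1.** Assume A.1–A.5. Let $k\ge1$ be arbitrary if $d\ge2$, and let $k=1$ if $d=1$. Then $\hat p_k/n^{\alpha_{k-1}}\to c_k$ in probability. At every interior point,
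$$n^{\alpha_k}\{\hat m_k(x)-m(x)\}\xrightarrow{\mathcal D}(3/c_k)^\rho\,Y(x),\qquad Y(x)\sim N\{B(x),v(x)/2\}.$$

*Proof.* The stated values of $k$ are exactly those with $\alpha_{k-1}<1/2$. We use induction. Suppose Lemma 3.1 applies to pass $k-1$, with $\delta=n^{-\alpha_{k-1}}$ and with $W$ the limit in part (iv). This holds for $k=1$, with $W=W_0$.

Since $\sup|F_n-F|=O_P(n^{-1/2})$ and $\alpha_{k-1}<1/2$, Lemmas 3.1 and 3.2 provide a negative power $\epsilon$ of $n$ such that, with probability tending to one,
$$\sup|\hat F-H|+1/n<\delta\epsilon/2,\qquad\max|e_{(i)}-u_i|\le\delta\log n,\qquad\sup|\Delta|\le\delta\log n.$$
For $y\ge-3/(2\delta)$, the definition of $H$ gives
$$2\{1-H(1+\delta y)\}=\delta E_*(-W_n-y)_+,\qquad2H(-1-\delta y)=\delta E_*(W_n-y)_+.\tag{11}$$
Each $H(e_{(i)})$ lies within $\delta\epsilon/2$ of $(1+u_i)/2$. We invert (11) and average the two tails. At every grid point $u=1-\delta s\ge0$ with $s\ge2\epsilon$, this yields
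$$A_{W_n}(s+\epsilon)-\epsilon\le\{\tilde e(u)-u\}/\delta\le A_{W_n}(s-\epsilon)+\epsilon,\tag{12}$$
where $A_{W_n}$ is computed given the data.

We now verify the hypotheses of Lemma 4.2(i) with $r=\delta$.

*The slope.* By (10) and (12), $|\tilde e(u)-u|\le\delta\epsilon$ when $s\ge3\log n$. At the remaining points this difference is at most $\delta\log n$. Hence $\beta-1=O(\delta\epsilon+\delta^2\log^2n)=o(\delta)$, and $D$ may be replaced by $\tilde e-u$.

*Domination.* For $s\ge2\epsilon$, (10), (12) and Lemma 3.1(ii) give $|A_n(s)|\le O_P(1)(1+s^{-1/3})$. For $s<2\epsilon$ the same bound holds, because then $\log n\le s^{-1/3}$ for large $n$. Rounding to the grid changes only the constant.

*Convergence.* By Lemma 3.1(ii) and (iv), $E_*(\pm W_n-y)_+\to E(\pm W-y)_+$ in probability. The limits are continuous and strictly decreasing, so their inverses converge as well. By (12), $A_n\to A_W$ locally uniformly, in probability.

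Lemma 4.2(i) gives $\hat p_k\delta\to1/\tau(W)\in(0,\infty)$, and this limit is $c_k$. Since $\alpha_{k-1}<2/(d+2)$, Lemma 3.1 now applies to pass $k$, with $\alpha=\alpha_{k-1}$. Formula (5) gives the stated limit law. It also identifies the next $W$ as $(3/c_k)^\rho W_*$, which completes the induction. ∎

In one dimension, $\alpha_1=14/25$ already exceeds $1/2$. From then on, the outcome is decided by whether the mean square of the unobserved errors is above or below $1/3$. Put
$$\kappa=\frac{\pi^2}{9\sqrt5\,I}=\frac{4\pi^2}{15\sqrt5\,\zeta(3)}\approx0.979.$$

**Theorem 5.2.** Assume A.1–A.5, with $d=1$.

(i) The events $\{\hat p_2=\infty\}$ and $\{Z_n<0\}$ differ by a set whose probability tends to zero. In particular, $P(\hat p_2=\infty)\to1/2$.

(ii) Fix $k\ge2$ and an interior point $x$. Conditionally on $Z_n>0$, we have $\sqrt n/\hat p_k-\kappa Z_n\to0$ in probability, and
$$n^{3/5}\{\hat m_k(x)-m(x)\}\xrightarrow{\mathcal D}(3\kappa|Z|)^{2/5}\,Y(x),$$
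where $Z$ is standard normal and independent of $Y(x)$.

*Proof.* Consider any residuals satisfying
$$\max|e_i-\varepsilon_i|=o_P(n^{-1/2}).\tag{13}$$
By Theorem 5.1 and Lemma 3.1(i), those of pass $1$ do so.

The uniform quantile process converges to a Brownian bridge. Thus $\sqrt n\max|\varepsilon_{(i)}-u_i|$ is $O_P(1)$, and it is $o_P(1)$ when the maximum is restricted to $1-|u_i|\le2n^{-1/4}$. In the identity
$$2\sum u_i\varepsilon_{(i)}=\sum u_i^2+\sum\varepsilon_i^2-\sum(\varepsilon_{(i)}-u_i)^2,$$
the last sum is therefore $O_P(1)$. Since $\|u\|^2=1/3+O(n^{-2})$, we obtain
$$1-\beta=Z_n/\sqrt{5n}+o_P(n^{-1/2}).$$
Take $r=n^{-1/2}$. Then $\sup|A_n|=O_P(1)$, and $A_n(s)=Z_n/\sqrt5+o_P(1)$ uniformly for $s\le n^{1/4}$. Lemma 4.2(i) gives
$$\sqrt n\,\hat t=\kappa(Z_n)_++o_P(1).\tag{14}$$

Fix $z>0$. On $\{Z_n<-z\}$, (14) gives $\hat t=o_P(r)$, and Lemma 4.2(ii) excludes positive values of that order. Hence $\hat t=0$ there, apart from a set of vanishing probability. On $\{Z_n>z\}$, (14) gives $\hat t>0$ with the same proviso. Letting $z\to0$ proves (i).

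On $\{Z_n>z\}$, apply Lemma 3.1 with $\alpha=1/2<2/3$ and $\hat c=1/(\kappa Z_n)+o_P(1)$, setting $\hat c=1$ elsewhere. Here $\delta=n^{-3/5}$, so the new residuals again satisfy (13). By induction, (14) holds at every later pass, with the same $Z_n$. Lemma 3.1(iii) gives joint convergence of $Z_n$ and the process $T_n$ to independent limits. We may therefore substitute $c=1/(\kappa Z)$ in (5). Letting $z\to0$ proves (ii). ∎

### 5.2 Selection by likelihood

The obstruction in Theorem 5.2 comes from the Q–Q criterion. To see this, choose $\hat p_k\in[1,\infty]$ to maximize the centred GED likelihood of the residuals, with the scale profiled out. This amounts to minimizing
$$L(p)=\log\Gamma(1+1/p)+\frac1p+\frac1p\log\Big(\frac pn\sum|e_i|^p\Big),\qquad L(\infty)=\log\max|e_i|.$$
With $\gamma$ denoting Euler's constant, put
$$\ell_W(c)=\{1-\gamma+\log E\cosh(cW)\}/c,\qquad c>0.$$
Let $W$ be a positive multiple of $W_0$ or $W_*$. Then $\log E\cosh(cW)$ is a strictly convex, superlinear cumulant generating function. Hence $\ell_W$ diverges at $0$ and at $\infty$, and $c^2\ell_W'(c)$ is strictly increasing. So $\ell_W$ has a unique minimizer, which we denote by $1/\tau_L(W)$. Again $\tau_L(cW)=c\,\tau_L(W)$.

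**Theorem 5.3.** Under A.1–A.5 and likelihood selection, the conclusions of Theorem 5.1 hold for all $d\ge1$ and all $k\ge1$, with $\tau_L$ in place of $\tau$.

*Proof.* In the induction of Theorem 5.1, it suffices to show that $\hat p\,\delta\to1/\tau_L(W)$ without assuming $\alpha_{k-1}<1/2$. Write $pL(p)=G(p)+\log S(p)$, where
$$G(p)=1+p\log\Gamma(1+1/p)+\log\frac p{p+1},\qquad S(p)=\frac{p+1}n\sum|e_i|^p.$$
The quantity $G(p)/p$ is the Kullback–Leibler divergence from the uniform law to the nearest GED of shape $p$, so it is positive. Also $G(p)\to1-\gamma>0$ as $p\to\infty$. Thus $\inf_{p\ge1}G>0$.

Fix $C$. We claim that, uniformly for $1\le p\le C/\delta$,
$$S(p)=\tfrac12E_*\{(1+\delta W_n)^{p+1}+(1-\delta W_n)^{p+1}\}+o_P(1).\tag{15}$$
The main term equals $(p+1)\int|y|^p\,dH$, so we must bound the contribution of $\hat F-H$. By Bernstein's inequality on a grid of exponents,
$$(p+1)\int|y|^p\,d(F_n-F)=O_P\big(\{\log n/(n\delta)\}^{1/2}\big)=o_P(1).$$
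All four distributions are supported in $|y|\le1+O_P(\delta\sqrt{\log n})$. Integration by parts and Lemma 3.2 bound the remaining contribution by $O_P(n^{-\eta'})\exp\{O_P(\sqrt{\log n})\}=o_P(1)$. This proves (15).

By (15) and Lemma 3.1(ii) and (iv), $L(c/\delta)/\delta\to\ell_W(c)$ in probability, locally uniformly on $(0,\infty)$. It remains to exclude small and large values of $p\delta$.

The main term in (15) is at least $1$. For any fixed $z>0$, it follows that $L(p)/\delta\ge(\inf G)/(2z)$ for all $p\le z/\delta$, with probability tending to one.

Next fix $b>0$. Above $1$ we have $F_n=F=1$, so Lemma 3.2 and (11) give
$$1-\hat F(1+b\delta)=\tfrac12\delta E(-W-b)_++o_P(\delta).$$
With probability tending to one, this is at least $z_b\delta$ for a constant $z_b>0$. For every $p\ge1/(z_b\delta)$, we then have $pn^{-1}\sum|e_i|^p\ge(1+b\delta)^p$. Since $\log\Gamma(1+t)+t\ge0$, it follows that $L(p)\ge\log(1+b\delta)$ for all such $p$, including $p=\infty$.

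Taking $z$ small and $b$ large confines $\hat p\,\delta$ to a compact subset of $(0,\infty)$. It therefore converges to the minimizer of $\ell_W$. ∎

## 6. Examples

The table gives the exponent $\alpha$ in the pointwise rate $n^{-\alpha}$ under uniform errors.

| Setting | Pass 0 | Pass 1 | Pass 2 | Pass 3 | Limit | Minimax |
|---|---|---|---|---|---|---|
| $d=1$, $Q$ method, if it does not halt | 2/5 | 14/25 | 3/5 | 3/5 | 3/5 | 2/3 |
| $d=1$, likelihood | 2/5 | 14/25 | 78/125 | 406/625 | 2/3 | 2/3 |
| $d=2$, either rule | 1/3 | 4/9 | 13/27 | 40/81 | 1/2 | 1/2 |

The constants can be explicit. If $m$ is affine and the design is uniform, then $W_0\sim N(0,v)$ with $v=R(K)/(3\lambda_0^d)$. The likelihood rule then gives
$$\hat p_1\sim\{2(1-\gamma)/v\}^{1/2}\,n^{2/(d+4)}.$$

For their first test function, Tazik et al. report selected exponents $9.65$, $11.62$ and $14.16$ at $n=50$, $100$ and $200$. Theorem 5.1 accounts for this increase. The values do not test the power $2/5$, because they were obtained from small samples with the cap $p\le20$.

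## 7. Conclusion and Future Directions

Under uniform errors, the exponent selected by the $Q$ method measures the accuracy of the previous fit. One pass already improves the rate of local least squares by a power of $n$. Repeated passes approach the minimax exponent if and only if there are at least two covariates. With likelihood selection they approach it in every dimension.

These results concern a fixed regression function and a fixed number of passes, and no finite number of passes attains $n^{-2/(d+2)}$. Since $\alpha_k$ converges geometrically, it is natural to ask whether a number of passes of order $\log\log n$ attains that rate. At that point $p\delta$ is of order one, and the linearization (4) no longer applies.

## References

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* 28, 549–567.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference* 8, 657–676.

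Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Filliben, J. J. (1975). The probability plot correlation coefficient test for normality. *Technometrics* 17, 111–117.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. 37th Conference on Learning Theory*.

Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statist. Sinica* 18, 1619–1640.

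Mineo, A. M. (2003). On the estimation of the structure parameter of a normal distribution of order $p$. *Statistica* 63(1).

Money, A. H., Affleck-Graves, J. F., Hart, M. L. and Barr, G. D. I. (1982). The linear regression model: $L_p$ norm estimation and the choice of $p$. *Comm. Statist. Simulation Comput.* 11, 89–109.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

Tazik, L., Stafford, J. and Braun, J. (2025). Local polynomial $L_p$-norm regression. arXiv:2504.18695.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

## Appendix A. The Constant $I$

At $t=0$, (6) reads $s=E_1(w)$ and $a=E_1(w)+\gamma+\log w$, where $E_1$ is the exponential integral. For $z>0$, put
$$M_j(z)=e^{\gamma z}\int_0^\infty E_1(w)^j\,w^{z-1}e^{-w}\,dw.$$
Then $I=\lim_{z\to0}(M_2+2M_1'+M_0'')$. First,
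$$M_0=e^{\gamma z}\Gamma(z)=z^{-1}+\tfrac{\pi^2}{12}z-\tfrac13\zeta(3)z^2+O(z^3).$$
Next, the classical values of $\mathrm{Li}_2(1/2)$ and $\mathrm{Li}_3(1/2)$ give
$$\frac{M_1}{M_0}=\int_0^{1/2}\frac{x^{z-1}}{1-x}\,dx=z^{-1}-\tfrac{\pi^2}{12}z+\tfrac78\zeta(3)z^2+O(z^3),$$
so that $M_1=z^{-2}+\frac{13}{24}\zeta(3)z+O(z^2)$. Finally, integration by parts and $E_1(w)=-\gamma-\log w+O(w)$ give
$$M_2=\tfrac z3\,e^{\gamma z}\int_0^\infty E_1(w)^3w^{z-1}\,dw=2z^{-3}+O(z).$$
The Laurent expansions of $M_0$ and $M_1$ may be differentiated termwise. The poles cancel, leaving $I=(\frac{13}{12}-\frac23)\zeta(3)=\frac5{12}\zeta(3)$.
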